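# Contractive Diffusions and their Limits in Global Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

State-dependent noise can make a diffusion uniformly dissipative even when its invariant measure is the Gibbs measure of a non-convex function. We ask whether this is possible for a function with several wells. Let $f$ be continuous and coercive, with a disconnected sublevel set and with $e^{-\gamma f}$ integrable for large $\gamma$. Assume that $f$ has no *infinite ridge*, meaning a barrier whose profile is repeated exactly at every distance. We prove that, for each $q>1$ and all large $\gamma$, no Markov process with continuous paths both preserves the Gibbs measure and contracts the $L^q$-Wasserstein distance exponentially with prefactor one. No bound on the coefficients or the rate is assumed, nor reversibility or ellipticity. The ridge assumption holds in dimension one, for objectives that are convex or have vanishing gradient at infinity, and for Student-t regression with enough covariates in general position. The result is false for $q=1$. We also show that any law on the line, times a Student-t law with more than two degrees of freedom, is a limit of invariant measures of uniformly dissipative planar diffusions.

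# Chapter 1. Introduction

This work studies which optimization landscapes can be handled by a diffusion whose copies approach one another at all times.

## 1.1 Designed Diffusions in Optimization

One way to minimize $f:\mathbb R^d\to\mathbb R$ is to simulate a diffusion

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t$$

with invariant measure $p_\gamma\propto e^{-\gamma f}$. Accuracy is obtained by letting $\gamma\to\infty$. Many coefficients give the same invariant measure, and [EMS18, Tou19] use this freedom to arrange *uniform dissipativity*:

$$2\langle b(x)-b(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|_F^2\le -k|x-y|^2,\qquad k>0. \tag{1.1}$$

This gives contraction in the $L^2$-Wasserstein distance [GDVM16], and hence discretization bounds that are uniform in time [Tou19, LWME19].

For the Langevin diffusion, (1.1) is strong convexity of $f$. Other diffusions do better. The example of [Tou19] is a non-convex Student-t objective, and [HFBE23] treats negative powers of certain convex functions as target densities. These examples have a single well. Can a sufficiently clever choice of $b$ and $\sigma$ handle a second one?

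## 1.2 Contraction and Multiple Wells

For constant $\sigma$, contraction with prefactor one forces a monotone drift; see [vRS05] and [Mon26, Proposition 3]. If a prefactor is allowed, Langevin diffusions with semiconvex, distantly dissipative potentials contract every Wasserstein distance at every temperature [Lu26]. These results analyze a given diffusion, whereas our question ranges over all of them.

Slow mixing is no obstruction, since strong noise between the wells can remove metastability [CTZ24]. The usual passage from $L^2$ contraction to a Poincaré inequality, as in [Mon22], gives a constant proportional to $\sup\|\sigma\|^2/k$. It therefore only shows that this ratio is exponentially large. In fact, Chapter 7 shows that (1.1) is compatible with arbitrarily severe bottlenecks.

We argue with paths instead. At low temperature, a contractive diffusion cannot change wells while it stays in a bounded region. During an excursion to a fixed distance, it must therefore carry a shortest segment between two wells as a rigid body. Comparing occupation times then shows that $f$ has exactly the same profile on every position of that segment.

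## 1.3 Summary of Contributions

The objectives below are continuous and coercive, have a Gibbs measure for large $\gamma$, and have a disconnected sublevel set.

1. (Chapters 3–6) If $f$ has no infinite ridge and $q>1$, then for large $\gamma$ no $L^q$-contractive diffusion preserves $p_\gamma$ (Theorem 1). This conclusion holds on an open dense set of such objectives.
2. (Chapter 6) Without the ridge assumption, (1.1) forces the size of the coefficients relative to $k$ to grow faster than every exponential in $\gamma$. For a separable objective with one summand covered by Theorem 1, (1.1) is impossible for large $\gamma$.
3. (Chapter 7) For every law $\mu$ on $\mathbb R$ and every $\nu>2$, the product of $\mu$ with a Student-t law with $\nu$ degrees of freedom is a weak limit of invariant measures of diffusions satisfying (1.1) (Theorem 2).

## 1.4 Layout

Chapter 2 gives the conditions and a coupling. Chapter 3 estimates occupation times. Chapter 4 shows that bounded paths do not change wells, and Chapter 5 establishes rigidity. Chapter 6 combines these results and treats Student-t regression. Chapter 7 examines sharpness, and Chapter 8 lists what remains open.

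# Chapter 2. Preliminaries

## 2.1 Wells and Ridges

We write $B(z,r)$ for a closed ball. For a pair $x=(x_0,x_1)$ of points, set $x_\theta=(1-\theta)x_0+\theta x_1$.

**Condition 1.** *Objective.* The function $f$ is continuous, $f(x)\to\infty$ as $|x|\to\infty$, and $e^{-\gamma_0f}$ is integrable for some $\gamma_0>0$.

We normalize $\min f=0$. As $\gamma\to\infty$, Laplace's principle gives, uniformly in $x$ and for fixed $S,z,r$,

$$p_\gamma(x)=e^{-\gamma(f(x)+o(1))},\quad p_\gamma(S)\le e^{-\gamma(\inf_Sf-o(1))},\quad p_\gamma(B(z,r))\ge e^{-\gamma(f(z)+o(1))}. \tag{2.1}$$

**Definition 1.** The objective is *multi-well* if some set $\{f\le h\}$ is disconnected.

This holds whenever $f$ has a strict local minimizer that is not its unique global minimizer.

**Definition 2.** A pair $x$ is a *barrier* if $f(x_\theta)>\max\{f(x_0),f(x_1)\}$ for $0<\theta<1$. A pair $z$ is a *copy* of $x$ if $|z_1-z_0|=|x_1-x_0|$ and $f(z_\theta)-f(x_\theta)$ is constant on $[0,1]$. An *infinite ridge* is a barrier that has a copy with $|z_0-x_0|=R$ for every $R>0$.

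## 2.2 Contractive Diffusions

A *diffusion* will mean a time-homogeneous Markov process on $\mathbb R^d$ with continuous paths, defined from every starting point. We write $Z^x$ for the process started at $x$.

**Condition 2.** *$L^q$ contraction.* Here $1\le q<\infty$. The transition laws have finite $q$-th moments, and for some $\kappa>0$,

$$d_{W_q}(Z_t^x,Z_t^y)\le e^{-\kappa t}|x-y|\qquad\text{for all }x,y,t.$$

Such a process maps bounded Lipschitz functions to bounded Lipschitz functions, so it is strong Markov.

**Condition 3.** *Uniform dissipativity.* The diffusion solves an SDE with Lipschitz coefficients satisfying (1.1). The matrix $\sigma$ may have countably many columns.

Under Condition 3, Itô's formula gives $\mathbb E|Z_t^x-Z_t^y|^2\le e^{-kt}|x-y|^2$ when the copies share their noise. Thus Condition 2 holds with $q=2$. There is a unique invariant probability measure, and it has a finite second moment.

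Condition 2 is assumed from here until the end of Chapter 5.

## 2.3 Coupling Along a Chain

**Lemma 1.** *Given points $y^0,\dots,y^j$, the processes started from them can be coupled so that all $|Z_t^{y^i}-Z_t^{y^{i-1}}|^q$ are supermartingales in their joint filtration.*

**Proof** On the time grid $2^{-m}\mathbb N$, advance consecutive points by optimal couplings. Choose these measurably and glue them along the chain [Vil09, Chapter 1 and Corollary 5.22]. Insert conditionally independent bridges between grid times. Every component has the correct law, so the couplings are tight on path space.

Let $U_t$ be one of the distances to the power $q$. Take dyadic $s<t$ and a bounded continuous function $H\ge0$ of the positions at finitely many dyadic times up to $s$. Then $\mathbb E[(U_t-U_s)H]\le0$ for large $m$. The fixed marginals give uniform integrability, so this passes to a weak limit. Path continuity, Fatou's lemma in $t$ and Lévy's upward theorem in $s$ extend it to all times. □

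By Jensen's inequality the distances themselves are supermartingales. Hence two copies can be coupled so that

$$\mathbb P\Big(\sup_t|Z_t^x-Z_t^y|\ge r\Big)\le\frac{|x-y|}{r}. \tag{2.2}$$

# Chapter 3. Occupation Times

## 3.1 Observation at an Exponential Time

Let $p$ be an invariant probability measure. Let $\zeta$ be an independent exponential time of rate $\lambda$, shared by all coupled copies, and define

$$Q\phi(x)=Q_\lambda\phi(x)=\mathbb E\,\phi(Z_\zeta^x).$$

Then $pQ=p$, and $Q$ does not increase Lipschitz constants. The next lemma is a form of the easy direction of Kuwada's duality [Kuw10].

**Lemma 2.** *Let $q>1$. Suppose $\phi$ is bounded, $L$-Lipschitz, and locally constant outside a closed set $S$. For every ball $D$,*

$$\operatorname{osc}_DQ\phi\le L\operatorname{diam}(D)\,\sup_D\,(Q1_S)^{1-1/q}.$$

**Proof** By Lemma 1 and Hölder's inequality,

$$|Q\phi(x)-Q\phi(y)|\le L|x-y|\;\mathbb P\big(\phi(Z_\zeta^x)\ne\phi(Z_\zeta^y)\big)^{1-1/q}.$$

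The event on the right implies $\operatorname{dist}(Z_\zeta^x,S)\le|Z_\zeta^x-Z_\zeta^y|$. As $y\to x$, the upper limit of its probability is therefore at most $Q1_S(x)$. Integrate this bound on the local slope along segments in $D$. □

## 3.2 A Harnack-Type Estimate

For $D=B(z,r)$, put $D^*=B(z,33r)$ and

$$T_D=\lambda\int_0^\zeta1_D(Z_t)\,dt,\qquad u(D)=\sup_x\mathbb E^xT_D=\sup_xQ1_D(x).$$

The constants in the next lemma do not depend on the diffusion or on $\lambda$. This is what lets us dispense with bounds on the coefficients.

**Lemma 3.**

(a) *For every Borel set $S$ and integer $j\ge2$, $\ \int_DQ1_S\,dp\le j\,u(D)\,p(S)^{1-1/j}$.*

(b) *For every $y\in D$, $\ \mathbb P^y\big(T_{D^*}\ge u(D)/4\big)\ge1/16$.*

**Proof** Write $u=u(D)$. Kac's moment formula [FP99], obtained by ordering the $j$ integration times, gives

$$\mathbb E^xT_D^j=j!\,Q(1_DQ(1_D\cdots Q1_D))(x)\le j!\,u^j.$$

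Stationarity and the lack of memory of $\zeta$ give $\int_DQ1_S\,dp=\mathbb E^p[T_D1_S(Z_\zeta)]$. Hölder's inequality now proves (a).

By the strong Markov property, the supremum defining $u$ may be taken over $D$. Choose $x\in D$ with $\mathbb E^xT_D\ge3u/4$. By Cauchy–Schwarz,

$$\tfrac34u\le\tfrac14u+\sqrt2\,u\;\mathbb P^x(T_D\ge u/4)^{1/2},$$

so $\mathbb P^x(T_D\ge u/4)\ge1/8$. By (2.2), the copy from $y$ stays within $32r$ of the copy from $x$ with probability at least $15/16$. This proves (b). □

# Chapter 4. Bounded Paths at Low Temperature

## 4.1 Clocks

In Chapters 4 and 5, $f$ satisfies Condition 1 and $q>1$ is fixed. We are given $\gamma_n\to\infty$ and, for each $n$, a diffusion satisfying Condition 2 with invariant measure $p_{\gamma_n}$. We usually omit $n$.

To avoid repeatedly extracting subsequences, we take limits in $n$ along a fixed non-principal ultrafilter. Every sequence in a compact space then converges. "For large $n$" means on a set in this ultrafilter. Limits of random variables are in probability.

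**Definition 3.** A *clock* is a sequence of rates $\lambda_n>0$ for $\zeta$. It is *tight* if, for every $x$,

$$\lim_{R\to\infty}\lim_n\mathbb P\Big(\sup_{t\le\zeta}|Z_t^x|>R\Big)=0.$$

Increasing the rates preserves tightness.

**Lemma 4.** *For every clock, $x$ and $\epsilon>0$, $\ \mathbb P(f(Z_\zeta^x)\ge f(x)+\epsilon)\to0$.*

**Proof** Choose a Lipschitz $\psi$ between the indicators of $\{f\ge f(x)+\epsilon\}$ and $\{f\ge f(x)+\epsilon/2\}$. If $\lim Q\psi(x)>0$, then $Q\psi\ge c>0$ on a fixed ball $B(x,r)$ for large $n$. Hence $c\,p(B(x,r))\le\int\psi\,dp$, contradicting (2.1). □

## 4.2 Reachable Points

Given a clock, let $\mathcal R(x)$ be the set of $z$ such that

$$\lim_n\mathbb P\big(Z^x\text{ meets }B(z,r)\text{ by time }\zeta\big)>0\qquad\text{for every }r>0.$$

This set is closed and contains $x$.

**Lemma 5.**

(a) *The probability that $Z^x$ meets a given compact set disjoint from $\mathcal R(x)$ by time $\zeta$ tends to zero.*

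(b) *Let $\psi\ge0$ be bounded and Lipschitz. If $Q\psi(x)\to0$ and $z\in\mathcal R(x)$, then $Q\psi(z)\to0$.*

(c) *If $z\in\mathcal R(x)$ and $D=B(z,r)$, then $u(D)\le e^{\gamma(f(x)+o(1))}p(D^*)$.*

**Proof** Part (a) follows from a finite cover. For (b), the strong Markov property gives

$$Q\psi(x)\ge\mathbb P\big(Z^x\text{ meets }B(z,r)\text{ by time }\zeta\big)\big(Q\psi(z)-r\operatorname{Lip}\psi\big).$$

Thus $\lim Q\psi(z)\le r\operatorname{Lip}\psi$ for every $r>0$.

For (c), there is $c>0$ such that, for large $n$, $Z^x$ meets $B(z,r/2)$ by time $\zeta$ with probability at least $2c$. By (2.2), from every point of $B(x,cr/2)$ the process meets $D$ by time $\zeta$ with probability at least $c$. Lemma 3(b) then gives $Q1_{D^*}\ge c\,u(D)/64$ on $B(x,cr/2)$. Integrate against $p$ and use (2.1). □

## 4.3 Bounded Paths Do Not Change Wells

Suppose now that $f$ is multi-well. Write

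$$K=\{f\le h\}=K_0\sqcup K_1,\qquad\ell=\operatorname{dist}(K_0,K_1)>0,$$

with $K_0,K_1$ non-empty and compact. Put $S=\{\operatorname{dist}(\cdot,K)\ge\ell/6\}$. By coercivity, $\min_Sf=h+4\delta$ for some $\delta>0$.

**Proposition 1.** *On a tight clock, $\operatorname{dist}(Z_\zeta^x,K_i)\to0$ for every $x\in K_i$ and $i=0,1$.*

**Proof** Choose a Lipschitz $\phi:\mathbb R^d\to[0,1]$ equal to $i$ within distance $\ell/3$ of $K_i$. Choose a Lipschitz $\psi$ with $0\le\psi\le1_S$ that equals one at distance at least $\ell/3$ from $K$.

*Step 1: $Q\phi$ becomes constant near reachable points.* Let $x\in K$ and $z\in\mathcal R(x)$. Take $D=B(z,r)$ with $\operatorname{osc}_{D^*}f\le\delta$, and take $j$ with $(1-1/j)(h+4\delta)\ge h+3\delta$. Lemmas 3(a) and 5(c) give

$$\int_DQ\psi\,dp\le e^{-\gamma(3\delta-o(1))}p(D^*).$$

The density varies by a factor of at most $e^{\gamma\delta}$ on $D^*$, so the Lebesgue integral of $Q\psi$ over $D$ tends to zero. The functions $Q\psi$ are non-negative and uniformly Lipschitz. Hence $\sup_DQ\psi\to0$, and Lemma 2 gives $\operatorname{osc}_DQ\phi\to0$.

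*Step 2: $Q\phi$ becomes constant along the path.* Given $\epsilon>0$, choose a ball that contains $Z^x$ up to time $\zeta$ with limiting probability at least $1-\epsilon$. Cover its intersection with $\mathcal R(x)$ by the interiors of finitely many balls from Step 1. By Lemma 5(a), the path stays in their union with limiting probability at least $1-\epsilon$.

Since the path is continuous, the range of $Q\phi(Z_t^x)$ for $t\le\zeta$ is an interval. On the event just described, its length is at most the sum of finitely many vanishing oscillations. Therefore, on every tight clock,

$$Q\phi(Z_\zeta^x)-Q\phi(x)\to0\qquad(x\in K). \tag{4.1}$$

*Step 3: identifying the constant.* Let $\omega_n(\lambda)=\max_K|Q_\lambda\phi-\phi|$. It is continuous in $\lambda$. For each $n$ it tends to zero as $\lambda\to\infty$, by path continuity and the uniform Lipschitz bound.

Suppose $\lim\omega_n(\lambda_n)>0$. Then for some $\eta\in(0,1/4]$ we can choose $\lambda_n'\ge\lambda_n$ with $\omega_n(\lambda_n')=\eta$ for large $n$. Work on this new tight clock. Taking a limit of maximizers gives $x\in K$ with $|Q\phi(x)-\phi(x)|\to\eta$.

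By Lemma 4, $\operatorname{dist}(Z_\zeta^x,K)\to0$. Together with (4.1), this shows that with probability tending to one,

$$\phi(Z_\zeta^x)\in\{0,1\}\quad\text{and}\quad|\phi(Z_\zeta^x)-\phi(x)|\le3\eta<1.$$

Thus $\phi(Z_\zeta^x)=\phi(x)$ with probability tending to one, and $Q\phi(x)-\phi(x)\to0$. This is a contradiction.

It follows that $\omega_n(\lambda_n)\to0$. With Lemma 4, this proves the proposition. □

# Chapter 5. Rigid Segments

## 5.1 Motivation

A closest pair of points in $K_0$ and $K_1$ cannot separate on average, by contraction. Proposition 1 says that it cannot approach either. We use this equality case to follow the whole segment through its excursions.

Fix a tight clock and define

$$A_i=\{y:\operatorname{dist}(Z_\zeta^y,K_i)\to0\},\qquad\mathcal G=\{y\in A_0\times A_1:|y_1-y_0|=\ell\}.$$

The set $A_i$ is the zero set of the Lipschitz function $\lim Q\psi_i$, where $\psi_i=1\wedge\operatorname{dist}(\cdot,K_i)$. It is therefore closed, and it contains $K_i$ by Proposition 1. Lemma 5(b) and Lemma 1 give, respectively,

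$$\mathcal R(y)\subset A_i\ \text{ for }y\in A_i,\qquad\operatorname{dist}(A_0,A_1)\ge\ell. \tag{5.1}$$

## 5.2 Rigidity

For $y\in\mathcal G$ and $\Theta=\{0=\theta_0<\dots<\theta_j=1\}$, define the closed set

$$\mathcal G_\Theta(y)=\{z\in\mathcal G:z_\theta\in\mathcal R(y_\theta)\text{ for all }\theta\in\Theta\}.$$

Let $Z^\theta$ start from $y_\theta$, and couple these processes in order by Lemma 1.

**Lemma 6.** *Let $\epsilon>0$. With probability tending to one, for every $t\le\zeta$ there is $z\in\mathcal G_\Theta(y)$ with $|Z_t^\theta-z_\theta|\le\epsilon$ for all $\theta\in\Theta$.*

**Proof** For an arbitrary configuration $w=(w^\theta)_{\theta\in\Theta}$, set

$$M(w)=\sum_{i=1}^j(\theta_i-\theta_{i-1})^{1-q}\,|w^{\theta_i}-w^{\theta_{i-1}}|^q.$$

By strict convexity, $M(w)\ge|w^1-w^0|^q$, with equality only when $w^\theta$ is affine in $\theta$.

Along the coupling, $M$ is a continuous non-negative supermartingale starting at $\ell^q$. Since $y\in A_0\times A_1$, its value at $\zeta$ is at least $\ell^q-o(1)$ in probability. For $\eta>0$, let $s$ be the limiting probability that it reaches $\ell^q+\eta$ by time $\zeta$. Optional stopping gives $\ell^q\ge(\ell^q+\eta)s+\ell^q(1-s)$, so $s=0$.

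Now use tightness and Lemma 5(a). By choosing $R$ large, we make the configuration stay in the compact set

$$\{w:|w|\le R,\ M(w)\le\ell^q+\eta,\ \operatorname{dist}(w^\theta,\mathcal R(y_\theta))\le\eta\text{ for all }\theta\in\Theta\}$$

with limiting probability as close to one as we wish, uniformly in $\eta>0$.

As $\eta\downarrow0$, these sets decrease to a set on which $|w^1-w^0|\ge\ell$, by (5.1), and $M(w)\le\ell^q$. Its configurations are therefore affine and come from $\mathcal G_\Theta(y)$. For small $\eta$, the displayed set lies within $\epsilon$ of this limit. □

## 5.3 The Occupation Exponent

Define

$$I(z)=\sup_{r>0}\ \lim_n\Big(-\frac1\gamma\log u(B(z,r))\Big)\in[0,\infty].$$

By monotonicity, the supremum is also the limit as $r\downarrow0$.

**Lemma 7.** *For $z\in\mathcal G$, the function $\theta\mapsto I(z_\theta)$ is constant on $(0,1)$.*

**Proof** Fix $\theta,\theta'\in(0,1)$. We first use the non-crossing argument familiar from transport rays. If $y\in\mathcal G$ and $y_\theta=z_\theta$, then

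$$z_1-y_0=(1-\theta)(z_1-z_0)+\theta(y_1-y_0).$$

The left side has length at least $\ell$ by (5.1). This forces $z_1-z_0=y_1-y_0$, so $y=z$.

Given $\rho>0$, compactness therefore provides $r\le\rho/2$ such that

$$y\in\mathcal G,\quad|y_\theta-z_\theta|\le34r\quad\Longrightarrow\quad|y_{\theta'}-z_{\theta'}|\le\rho/2.$$

Apply Lemma 6 starting from $z$, with $\epsilon=r$ and $\theta,\theta'\in\Theta$. With probability tending to one, $Z_t^{\theta'}$ lies in $B(z_{\theta'},\rho)$ whenever $t\le\zeta$ and $Z_t^\theta\in B(z_\theta,33r)$. By Lemma 3(b), for large $n$,

$$u(B(z_{\theta'},\rho))\ge u(B(z_\theta,r))/128.$$

Hence $I(z_{\theta'})\le I(z_\theta)$. Exchange $\theta$ and $\theta'$. □

**Lemma 8.** *If $f(Z_\zeta^x)\to f(x)$ and $z\in\mathcal R(x)$, then $I(z)=f(z)-f(x)$.*

**Proof** Lemma 5(c) and (2.1) give $I(z)\ge f(z)-f(x)$.

The hypothesis says that $Z_\zeta^x$ approaches the compact level set $\{f=f(x)\}$. By Lemma 5(b), so does $Z_\zeta^z$. Let $S'=\{f\ge f(x)-\epsilon\}$, which contains a neighbourhood of this level set. By (2.2), $Q1_{S'}\ge1/2$ on $D=B(z,r)$ for small $r$ and large $n$. Lemma 3(a) gives

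$$\tfrac12p(D)\le j\,u(D)\,p(S')^{1-1/j}.$$

By (2.1), $I(z)\le f(z)-(1-1/j)(f(x)-\epsilon)$. Let $j\to\infty$ and $\epsilon\to0$. □

## 5.4 The Lowest Closest Pair

Let $\mathcal C=\{y\in K_0\times K_1:|y_1-y_0|=\ell\}$, a compact subset of $\mathcal G$. Call $x\in\mathcal C$ a *lowest closest pair* if it minimizes $\int_0^1f(x_\theta)\,d\theta$ over $\mathcal C$. This notion does not depend on the clock. Such a pair is a barrier, since an interior point in $K$ would give a closer pair.

**Lemma 9.** *If $x$ is a lowest closest pair, then $f(Z_\zeta^{x_\theta})\to f(x_\theta)$ for every $\theta\in[0,1]$.*

**Proof** Lemma 4 gives the upper bound. For the lower bound, fix $\theta$ and $\epsilon>0$, and consider the compact set

$$\mathcal B=\{y\in\mathcal C:f(y_\theta)\le f(x_\theta)-\epsilon\}.$$

By minimality and continuity, each $y\in\mathcal B$ satisfies $f(y_{\theta'})>f(x_{\theta'})$ for some $\theta'$. By compactness, there are $\eta>0$ and a finite set $\Theta\supset\{0,\theta,1\}$ such that each $y\in\mathcal B$ satisfies $f(y_{\theta'})\ge f(x_{\theta'})+\eta$ for some $\theta'\in\Theta$.

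By Lemma 6 and Proposition 1, the coupled configuration at time $\zeta$ is within $o(1)$ of the configuration of some random $y\in\mathcal C$. Lemma 4, applied at each point of $\Theta$, shows that $\mathbb P(y\in\mathcal B)\to0$. Since $\epsilon$ is arbitrary, the lower bound follows. □

# Chapter 6. The Obstruction to Global Optimization

## 6.1 The Main Result

We now choose a clock on which excursions of a prescribed length occur, and combine the preceding results.

**Theorem 1.** *Let $f$ be a multi-well objective satisfying Condition 1, and let $1<q<\infty$.*

*Suppose that, for arbitrarily large $\gamma$, some diffusion satisfying Condition 2 has invariant measure $p_\gamma$. Then every lowest closest pair is an infinite ridge.*

*Consequently, if $f$ has no infinite ridge, there is $\gamma_*=\gamma_*(f,q)$ such that for $\gamma\ge\gamma_*$ no $L^q$-contractive diffusion preserves $p_\gamma$. In particular, for all large $\gamma$ no uniformly dissipative diffusion does.*

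**Proof** Take such diffusions along a sequence $\gamma_n\to\infty$. Fix a lowest closest pair $x$ and $R>0$. Let $\tau$ be the first time that $|Z_t^{x_0}-x_0|=R$.

Path continuity gives $\tau>0$. For fixed $n$, contraction gives $\mathbb E\psi(Z_t^y)\to\int\psi\,dp$ as $t\to\infty$, for bounded Lipschitz $\psi$ and uniformly in $y\in B(x_0,R)$. Since $p$ has full support, the chance of leaving this ball within some fixed time is bounded below over the ball. Hence $\tau<\infty$ almost surely. We may therefore choose $\lambda_n$ so that

$$\mathbb P(\tau\le\zeta)=\mathbb Ee^{-\lambda_n\tau}=\tfrac12.$$

This clock is tight. Indeed, by (2.2), a process started at distance $s$ from $x_0$ stays at distance less than $R+4s$ until $\zeta$ with probability at least $1/4$. Set $s_0=s$ and $s_{i+1}=R+4s_i$. By the strong Markov property, the process reaches distance $s_i$ by time $\zeta$ with probability at most $(3/4)^i$.

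Apply Lemma 6 to $x$ at time $\tau$, and let $\epsilon\to0$. For every finite $\Theta$, the compact set

$$\{z\in\mathcal G_\Theta(x):|z_0-x_0|=R\}$$

is non-empty. These sets decrease as $\Theta$ grows. Thus some $z\in\mathcal G$ has $|z_0-x_0|=R$ and $z_\theta\in\mathcal R(x_\theta)$ for all $\theta\in[0,1]$.

By Lemmas 8 and 9,

$$f(z_\theta)-f(x_\theta)=I(z_\theta).$$

By Lemma 7 this is constant on $(0,1)$, and the left side is continuous on $[0,1]$. So $z$ is a copy of $x$ at distance $R$. □

## 6.2 Objectives Without an Infinite Ridge

**Proposition 2.** *There is no infinite ridge in any of the following cases:*

1. *$f$ is convex on every segment lying outside some ball;*
2. *$f$ is $C^1$ outside a ball and $\nabla f\to0$ at infinity;*
3. *$f$ is $C^2$ outside a ball and $\liminf_{|x|\to\infty}\lambda_{\min}(\nabla^2f(x))\ge0$;*
4. *$d=1$.*

**Proof** All copies $z$ of a barrier share the same positive value of $f(z_{1/2})-\frac12(f(z_0)+f(z_1))$. In cases 1–3, this quantity has non-positive upper limit along segments of fixed length tending to infinity.

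In case 4, a ridge of length $\ell$ has uncountably many copies with the same orientation. Some two of them therefore differ by an arbitrarily small translation $s>0$. The profile $w(t)=f(x_{t/\ell})$ then has $w(t+s)-w(t)$ constant on $[0,\ell-s]$, so it is affine on the grid $\{0,s,2s,\dots\}\cap[0,\ell]$. Letting $s\to0$ shows that $w$ is affine, which is impossible for a barrier. □

**Corollary 1.** *Among multi-well objectives satisfying Condition 1, with the topology of uniform convergence, the non-existence conclusion of Theorem 1 holds on an open dense set.*

**Proof** Given $f$, take $K,S,h,\delta$ as in Section 4.3 and a ball $D\supset S^c$. If $\|g-f\|_\infty<\delta$, then $\{g\le h+\delta\}$ contains $K$ and avoids $S$. It splits into parts near $K_0$ and $K_1$. Their lowest closest pairs lie in $D$, and along them $g$ rises at least $2\delta$ above both endpoints.

Fix a large $R$. Choose $g$ arbitrarily close to $f$, piecewise linear on $D$, and smooth on a distant shell containing all possible copies at distance $R$ of segments in $D$. A profile that is both smooth and piecewise linear is affine. So no segment in $D$ with rise at least $2\delta$ has such a copy. By compactness this persists under small uniform perturbations of $g$, and Theorem 1 applies. □

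## 6.3 Objectives That May Have a Ridge

Separable objectives are the obvious source of ridges. Under Condition 3 they can be treated by averaging.

**Corollary 2.** *Let $f(x,y)=f_1(x)+f_2(y)$, where both summands satisfy Condition 1 and $f_1$ is multi-well with no infinite ridge. For all large $\gamma$, no diffusion satisfying Condition 3 preserves $p_\gamma$.*

**Proof** Suppose one does, and write $p_\gamma=p_1\otimes p_2$. Let $b_1,\sigma_1$ be the rows of its coefficients corresponding to $x$. Put $\bar b(x)=\int b_1(x,y)\,p_2(dy)$. Expand the columns of $\sigma_1(x,\cdot)$ in an orthonormal basis of $L^2(p_2)$, and let $\bar\sigma(x)$ have the expansion coefficients as its columns.

These coefficients are Lipschitz. Apply (1.1) at $(x,y)$ and $(x',y)$, discard the other rows of $\sigma$, and integrate over $y$. By Parseval's identity, $\bar b,\bar\sigma$ satisfy (1.1).

Itô's formula at stationarity shows that their generator $\bar{\mathcal A}$ satisfies $\int\bar{\mathcal A}\phi\,dp_1=0$ for $\phi\in C_c^\infty$. For a well-posed martingale problem with continuous coefficients, this identity implies invariance [Ech82]. This contradicts Theorem 1 for $f_1$ when $\gamma$ is large. □

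For arbitrary objectives we obtain a quantitative obstruction. Set

$$\Lambda=\sup_x\frac{|b(x)|+\|\sigma(x)\|_F^2}{1+|x|^2}.$$

The ratio $\Lambda/k$ is unchanged by rescaling time.

**Corollary 3.** *Let $f$ be any multi-well objective satisfying Condition 1, and let $C>0$. For all large $\gamma$, every diffusion satisfying Condition 3 and preserving $p_\gamma$ has $\Lambda/k>e^{C\gamma}$.*

**Proof** Suppose this fails along a sequence, and take the clock $\lambda=k$. Choose $R$ with $f\ge C+1$ outside $B(0,R)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on that ball and to one on $\{|x|\ge R+1\}$. Let $\tau$ be the hitting time of the latter set, and $\mathcal A$ the generator. Dynkin's formula and (2.1) give

$$\mathbb P^p(\tau\le\zeta)\le\int\big(\chi+k^{-1}|\mathcal A\chi|\big)\,dp\le c_R\,e^{C\gamma}\,p(|x|>R)\to0.$$

Thus $\mathbb P^{y_n}(\tau\le\zeta)\to0$ for some bounded sequence $y_n$. By (2.2), the clock is tight.

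For a closest pair $x$, Proposition 1 now gives $|Z_\zeta^{x_0}-Z_\zeta^{x_1}|\ge\ell-o(1)$ in probability. But with shared noise, the mean square of this distance is at most $\ell^2\,\mathbb Ee^{-k\zeta}=\ell^2/2$. □

## 6.4 Example: Student-t Regression with Data

The Student-t example of [Tou19] leaves out the data terms, which gives an objective with one well. With covariates $a_i$ and responses $y_i$, the loss is

$$f(z)=\frac{\nu+1}2\sum_{i=1}^N\log\Big(1+\frac{(y_i-\langle a_i,z\rangle)^2}{\nu}\Big).$$

This can be multi-well. For example, with $d=1$, $a_1=a_2=1$ and responses $\pm s$ with $s^2>\nu$, the minimizers are $\pm\sqrt{s^2-\nu}$.

Assume that $N\ge2d-1$ and that any $d$ covariates are linearly independent. Then $f$ grows at least logarithmically, so Condition 1 holds. We claim that $f$ has no infinite ridge.

Along a segment with $e=z_1-z_0\ne0$, the function $\exp(2f(z_\theta)/(\nu+1))$ is a polynomial in $\theta$. Its roots are

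$$\frac{y_i-\langle a_i,z_0\rangle\pm\mathrm i\sqrt\nu}{\langle a_i,e\rangle}\qquad\text{for those }i\text{ with }\langle a_i,e\rangle\ne0.$$

All copies of a barrier have the same roots. Comparing real and imaginary parts bounds $|y_i-\langle a_i,z_0\rangle|$ for these indices, uniformly over the copies. There are at least $N-(d-1)\ge d$ such indices, so $z_0$ is bounded. This proves the claim.

By Theorem 1, whenever such a data set creates a second well, no uniformly dissipative diffusion targets its Gibbs measure at sufficiently low temperature.

# Chapter 7. Sharpness

## 7.1 The Exponent and the Paths

Theorem 1 fails for $q=1$. Take $f(x)=(x^2-1)^2$, which has no infinite ridge, and use the classical linear-drift construction [BSS05]:

$$b(x)=-x,\qquad\sigma(x)^2=\frac2{p_\gamma(x)}\int_x^\infty y\,p_\gamma(y)\,dy.$$

The function $\sigma$ is smooth, positive and bounded, and $p_\gamma$ is invariant. Solutions with shared noise remain ordered, so $\mathbb E|Z_t^x-Z_t^y|=e^{-t}|x-y|$ for every $\gamma$.

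Continuity of paths is also needed. The process that resamples from this $p_\gamma$ at unit rate contracts $d_{W_q}$ by the factor $e^{-t/q}$.

## 7.2 Arbitrary Bottlenecks Are Possible

One might hope to derive Theorem 1 from an isoperimetric inequality valid for all uniformly dissipative diffusions. The next result shows that their invariant measures can put almost no mass between two wells. Let $t_\nu$ have density proportional to $(1+y^2)^{-(\nu+1)/2}$.

**Theorem 2.** *Let $\nu>2$ and let $\mu$ be any probability measure on $\mathbb R$. Then $\mu\otimes t_\nu$ is a weak limit of invariant measures of uniformly elliptic diffusions on $\mathbb R^2$ satisfying Condition 3.*

The construction lets rare excursions of the Student-t diffusion reset the other coordinate. The resetting mechanism is a penalized version of the play operator of hysteresis theory [KP89].

**Proof** By approximation, we may assume that $\mu$ is supported on $[-L,L]$ and has a density bounded below there. Its distribution function $F$ then has a Lipschitz inverse. For large $R$, define

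$$\alpha(y)=\begin{cases}F^{-1}\big(1-(R/y)^\nu\big),&y\ge R,\\-L,&y<R,\end{cases}\qquad\beta(y)=\begin{cases}F^{-1}\big((R/|y|)^\nu\big),&y\le-R,\\L,&y>-R.\end{cases}$$

Both functions are non-decreasing and $C/R$-Lipschitz, with $C$ independent of $R$. Consider

$$\begin{aligned}dX_t&=\big[R(\alpha(Y_t)-X_t)_+-R(X_t-\beta(Y_t))_+-\epsilon X_t\big]\,dt,\\ dY_t&=-\tfrac{\nu-1}2\,Y_t\,dt+\sqrt{1+Y_t^2}\,dW_t.\end{aligned}$$

The process $Y$ is reversible with invariant law $t_\nu$. Choose $\epsilon=\epsilon(R)\to0$ so quickly that $\epsilon$ times the exit time of the stationary $Y$ from $(-R^2,R^2)$ tends to zero in probability.

*Dissipativity.* Let $\Delta$ denote differences between two points. We have $\Delta(\alpha-x)_+=s(\Delta\alpha-\Delta x)$ for some $s\in[0,1]$, so

$$\Delta x\,\Delta(\alpha-x)_+\le(\Delta\alpha)^2/4.$$

The term with $\beta$ is bounded in the same way. Hence the left side of (1.1) is at most

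$$-2\epsilon(\Delta x)^2-(\nu-2-C^2/R)(\Delta y)^2.$$

For large $R$, Condition 3 holds with $k=2\epsilon$.

*The invariant law.* Take the stationary process on the whole time line. The strip $|x|\le L$ is invariant, so $|X_t|\le L$. By reversibility, $\hat Y_t=Y_{-t}$ is the same diffusion as $Y$.

Fix $x\in(-L,L)$ and put

$$s_+=(1-F(x))^{-1/\nu},\qquad s_-=F(x)^{-1/\nu},$$

so that $\alpha(Rs_+)=\beta(-Rs_-)=x$. Let $\tau$ be the exit time of $\hat Y$ from $(-Rs_-,Rs_+)$. The scale density of $Y$ is $(1+y^2)^{(\nu-1)/2}$. Thus, conditionally on any fixed value of $Y_0$, the probability of exit at the top tends to

$$\frac{s_-^\nu}{s_+^\nu+s_-^\nu}=1-F(x).$$

Given exit at the top, $(\hat Y_{\tau+t}/R)_{0\le t\le1}$ converges in law to a geometric Brownian motion started at $s_+$. That process is positive and almost surely spends positive time above $s_+$. Hence, with conditional probability tending to one, $Y>-Rs_-$ throughout $[-\tau-1,0]$. Moreover, the time $J$ that $Y$ spends above $Rs_+$ in this interval satisfies $RJ\to\infty$ in probability.

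While $Y>-Rs_-$ and $X<x$, we have

$$\dot X\ge R\,1_{\{Y\ge Rs_+\}}(x-X)-\epsilon L.$$

Consequently, given exit at the top and with probability tending to one,

$$(x-X_0)_+\le2Le^{-RJ}+\epsilon L(\tau+1),$$

and the right side tends to zero in probability. Symmetrically, $(X_0-x)_+\to0$ given exit at the bottom.

For every Borel set $B$ and $\eta>0$, we conclude that

$$\liminf\mathbb P(X_0>x-\eta,\ Y_0\in B)\ge(1-F(x))\,t_\nu(B),$$
$$\liminf\mathbb P(X_0<x+\eta,\ Y_0\in B)\ge F(x)\,t_\nu(B).$$

Since $x$ is arbitrary and $F$ is continuous, the law of $(X_0,Y_0)$ converges to $\mu\otimes t_\nu$.

*Ellipticity.* Finally, add $\epsilon\,dW_t'$ to $dX_t$, with $W'$ an independent Brownian motion. Condition 3 is unchanged. Coupling with the original process shows that the squared $L^2$-Wasserstein distance between the two invariant measures is at most $\epsilon^2/k=\epsilon/2$. □

As an illustration, take $f(x,y)=(x^2-1)^2+\log(1+y^2)$. By Corollary 2, for large $\gamma$ no uniformly dissipative diffusion preserves $p_\gamma$. By Theorem 2 with $\nu=2\gamma-1$, such diffusions preserve measures arbitrarily close to it. They change wells by travelling far out along the ridge.

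# Chapter 8. Conclusion

For objectives satisfying Condition 1 with no infinite ridge, uniform dissipativity at arbitrarily low temperatures requires every sublevel set to be connected. The same holds for $L^q$ contraction with prefactor one, for every $q>1$. Guarantees for diffusions that exactly target such multi-well Gibbs measures must therefore use a weaker property, such as an $L^1$ rate or a rate with a prefactor. Distant dissipativity, the other hypothesis used in [EMS18, Tou19], is of this kind and is unaffected by our results.

Three questions remain open. We have not excluded exact contraction for every objective with an infinite ridge, where we have only Corollaries 2 and 3. The threshold $\gamma_*$ comes from a compactness argument and is not explicit. Finally, we have not characterized the single-well objectives that admit contractive diffusions at all low temperatures.
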